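# Sparse Linear Regression: The Oracle Estimator from a Bounded Number of Convex Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi, Yang and Pan proved that $r+1$ truncated $\ell_1$-norm regularized problems yield the oracle estimator of an $r$-sparse regression vector under the robust sequential restricted null space property (rSRNSP), a condition that allows the Lasso to be poor. We show that, under the same hypotheses, the number of problems can be bounded independently of $r$. A two-phase algorithm that is given $r$ needs $O\big((1-\gamma)^{-2}\log\frac{2}{1-\gamma}\big)$ problems, where $\gamma<1$ is the null space constant. Given only a lower bound $r_0\le r$, it needs $O_\gamma(1+\log(r/r_0))$ problems. We also weaken the signal strength condition and remove the factor $r$ from the $\ell_1$-norm error bound. Two constructions show that the earlier algorithm can take $\Omega(r)$ steps at fixed $\gamma$, and that a dependence on $\gamma$ is unavoidable for methods that select indices by magnitude.

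**Keywords:** sparse linear regression, sequential convex relaxation, null space property, variable selection, iteration complexity

## 1 Introduction

Consider the estimation of a vector $\bar x\in\mathbb R^n$ with exactly $r$ nonzero entries, $2\le r<n$, from the observation
$$b=A\bar x+e,$$
where $A\in\mathbb R^{m\times n}$ is the design and $e$ is noise. Let $\bar S$ be the support of $\bar x$. The benchmark is the oracle estimator $x^{\rm o}$, which minimizes $\|Ax-b\|$ over the vectors supported in $\bar S$. Many methods try to reach it through truncated $\ell_1$-norm regularized problems
$$\min_{x\in\mathbb R^n}\ f_J(x):=\frac1{2m}\|Ax-b\|^2+\lambda\|x_{J^c}\|_1,\tag{$P_J$}$$
updating the set $J$ of *free* indices after each one. Problem $(P_\emptyset)$ is the Lasso (Tibshirani, 1996).

Most guarantees for such methods need an accurate Lasso estimator, and hence a restricted or sparse eigenvalue condition (Bickel et al., 2009). In that setting Fan et al. (2014) reach $x^{\rm o}$ in two further steps, and Zhang (2013) reaches it in $O(\log r)$ stages for weaker signals. Less is known when the $\ell_1$ relaxation fails. Wang and Yin (2010) analyzed iterative support detection through a truncated null space property. Khajehnejad et al. (2011) raised the noiseless recovery threshold for Gaussian designs and certain random signals.

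The closest work is Bi, Yang and Pan (2024), cited below as BYP. Their algorithm iSCRA-TL1 frees, at each step, the penalized entries whose modulus is at least $\varrho\in(0,1]$ times the largest one. Their main theorem assumes the rSRNSP, which is strictly weaker than the robust null space property (NSP) of Foucart and Rauhut (2013). It finds $\bar S$ with at most $r$ subproblems, and $x^{\rm o}$ with one more. To our knowledge this is the best count available under that condition. This paper shows that the count need not grow with $r$ at all.

### 1.1 Main contributions

- Under the hypotheses of BYP, our algorithm identifies $\bar S$ with a number of inexact subproblems that depends only on $\gamma$ and never exceeds $r$ (Theorem 6). This version is given $r$. Knowing $r$ up to a constant factor still gives a bounded count, and knowing nothing about $r$ gives $O_\gamma(\log r)$ (Theorem 7).
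- The signal condition of BYP can be replaced by an ordinary lower bound on $\min_{i\in\bar S}|x^{\rm o}_i|$. For Gaussian designs this removes a factor of order at least $n/m$ from that condition (Remark 2). Their $\ell_1$-norm error bound for the Lasso, of order at least $rM$ with $M\ge\|x^{\rm o}\|_\infty$, improves to $80M/(1-\gamma)$.
- The rSRNSP implies the robust NSP up to an $\ell_\infty$ term (Proposition 3). This drives the analysis, and it partly answers the question in Remark 8 of BYP about which matrices have the property.
- At $\gamma=0.9$, iSCRA-TL1 can need $\Omega(r)$ steps. If $\gamma$ may approach $1$ with $r$, then $r$ subproblems are necessary for a class of methods containing both algorithms (Proposition 8).

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $|x|^\downarrow_k$ for the $k$th largest modulus among the entries of $x$. "Largest entries" always refers to moduli, with ties broken arbitrarily. A *$\delta$-solution* of $(P_J)$ is a point with $f_J(x)\le\min f_J+\lambda\delta$. A vector $x$ is *separating* if $\min_{i\in\bar S}|x_i|>\|x_{\bar S^c}\|_\infty$.

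For constants $M,\tau>0$, $\gamma\in(0,1)$ and $\delta\ge0$, put
$$\nu=\frac{1-\gamma}2,\qquad \Delta=\frac{r\lambda\tau^2}2,\qquad D=\Delta+\delta,\qquad \phi(a)=\min\{|a|,2M-|a|\},$$
$$\pi(d)=\tau\sqrt{r/m}\,\|Ad\|,\qquad \|d\|_\pi=\|d\|_1+\pi(d).$$

### 1.3 Outline of this paper

Section 2 states the hypotheses, and Section 3 derives two homogeneous inequalities from the rSRNSP. Section 4 presents the algorithm and its guarantees, and Section 5 concludes. The remaining proofs are in Appendices A–C.

## 2 The least-squares constraint and the standing assumption

For $I\subset S\subset[n]$, let
$$\Phi_{I,S}(d)=\sum_{i\in I}\phi(d_i)-\gamma\|d_{S^c}\|_1-\pi(d).$$
This function is $1$-Lipschitz with respect to $\|\cdot\|_\pi$.

**Definition 1** (BYP, Definition 6). Let $\alpha_0\ge\dots\ge\alpha_{r-1}\ge0$. The matrix $A$ has the $(r,\alpha)$-rSRNSP$(M,\gamma,\tau)$ if
$$\Phi_{I,S}(d)\le0\quad\text{whenever }\ \emptyset\ne I\subset S,\ \ |S|=r,\ \ \|d_{S^c}\|_\infty\ge\alpha_{r-|I|}.\tag{1}$$

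As in BYP, the array $\alpha$ is tied to the convex set
$$\mathcal F=\{x:\ \|Ax-b\|^2\le\|e\|^2+2m\lambda\|\bar x\|_1\}.$$

**Assumption 1.** There are $\gamma\in(0,1)$, $\tau>0$, $M\ge\|x^{\rm o}\|_\infty$, $\alpha_0\ge\dots\ge\alpha_{r-1}>0$ and $\delta\in[0,\alpha_{r-1}]$ such that:

- **(a)** $A$ has the $(r,\alpha)$-rSRNSP$(M,\gamma,\tau)$.
- **(b)** $|x|^\downarrow_{k+1}\ge\alpha_k$ for all $x\in\mathcal F$ and $k\in[r-1]$. The starting point $x^1$ is a $\delta$-solution of $(P_\emptyset)$ with $\|x^1\|_\infty\ge\alpha_0$.
- **(c)** $\|A^\top(b-Ax^{\rm o})\|_\infty\le\nu m\lambda$.
- **(d)** Either **(d1)** $\alpha_{r-1}>5D/(3\nu)$, or **(d2)** $\min_{i\in\bar S}|x^{\rm o}_i|\ge400D/\nu^2$.

This assumption is in force everywhere except in Appendix C. Both $\bar x$ and $x^{\rm o}$ lie in $\mathcal F$, and by (b) every point of $\mathcal F$ has at least $r$ nonzero entries. Hence $\alpha_1\le M$. Also $x^{\rm o}$ is unique, since a line of oracle estimators would contain a sparser point. Finally ${\rm sign}(x^{\rm o})={\rm sign}(\bar x)$, since the segment joining them lies in $\mathcal F$.

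**Remark 2.** **(a)** The hypotheses of the main theorem of BYP imply Assumption 1. Their $\beta_k(\lambda)$, $k\ge1$, is the minimum of $|x|^\downarrow_{k+1}$ over a superset of $\mathcal F$. Their $\beta_0(\lambda)$ is the minimum of $\|x\|_\infty$ over a superset of the Lasso solutions. Both inclusions are equalities when their inexactness level $\varsigma_0$ is zero.

In their notation, take $\alpha=\varrho\beta(\lambda)$ and $\delta=1.8\widehat M\varsigma_0$. Then (b) holds for any Lasso solution $x^1$, and (a), (c), (d1) are their conditions on $A$, $\lambda$ and $\beta_{r-1}(\lambda)$. Their $M$ is their upper bound for $\|x^{\rm o}\|_\infty$ (the sparse singular value $\sigma_A(r)$ in that bound should be squared). We do not need their condition that any $2r-1$ columns of $A$ be independent.

**(b)** Condition (d1) is expensive when $n\gg m$. Suppose $G=A_{\bar S^c}A_{\bar S^c}^\top$ is invertible, and let $\bar x_i$ be the smallest nonzero entry of $\bar x$. Set this entry to zero and place $\bar x_iA_{\bar S^c}^\top G^{-1}A_i$ on $\bar S^c$. The resulting vector lies in $\mathcal F$, so
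$$\alpha_{r-1}\le|\bar x|^\downarrow_r\cdot\frac{\max_j\|A_j\|^2}{\lambda_{\min}(G)}.$$
For a standard Gaussian design with $\ln n\le m$ and $n\ge4(m+r)$, the last factor is $O(m/n)$ with high probability. Then (d1) forces $|\bar x|^\downarrow_r\gtrsim(n/m)\,r\lambda\tau^2$. Condition (d2) has no factor $n/m$.

## 3 Homogeneous forms of the restricted null space property

Inequality (1) applies only to vectors with a large entry outside $S$. Such an entry can be supplied by moving a coordinate out of $S$, or by adding a second vector.

**Proposition 3.** Let $I\subset S\subset[n]$ with $|S|=r$, and let $d\in\mathbb R^n$. Then
$$\|d_I\|_1\le\gamma\|d_{S^c}\|_1+\pi(d)+2\|d_I\|_\infty.\tag{2}$$
If $I\neq\emptyset$ and $y\in\mathbb R^n$ satisfies $\|y_{S^c}\|_\infty\ge\alpha_{r-|I|}$, then also
$$\|d_I\|_1\le\gamma\|d_{S^c}\|_1+\pi(d)+\frac{\|y\|_\pi}{M}\|d_I\|_\infty.\tag{3}$$

*Proof.* Both claims are homogeneous in $d$ and trivial if $d_I=0$. So assume $\|d_I\|_\infty=M$. Then $\phi(d_i)=|d_i|$ on $I$.

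Inequality (2) is clear if $|I|=1$. Otherwise take $i\in I$ with $|d_i|=M$ and any $j\notin S$. Put $I'=I\setminus\{i\}$ and $S'=(S\setminus\{i\})\cup\{j\}$. Then $\|d_{(S')^c}\|_\infty\ge M\ge\alpha_1\ge\alpha_{r-|I'|}$. So (1) gives $\|d_I\|_1-M\le\gamma(\|d_{S^c}\|_1+M)+\pi(d)$, which implies (2).

For one choice of sign, $\|(d\pm y)_{S^c}\|_\infty\ge\|y_{S^c}\|_\infty$. For that sign $\Phi_{I,S}(d\pm y)\le0$. Hence $\Phi_{I,S}(d)\le\|y\|_\pi$, which is (3). ∎

**Remark 4.** Suppose the columns of $A$ have norm $\sqrt m$ and $|A_i^\top A_j|\le cm$ for $i\ne j$. Then $\|d\|_\infty\le c\|d\|_1+\|Ad\|/\sqrt m$. If $c<(1-\gamma)/4$, inequality (2) gives the robust NSP with constant $(\gamma+2c)/(1-2c)<1$. So for normalized designs, Assumption 1 goes beyond the robust NSP only when some column correlation is at least $(1-\gamma)/4$.

## 4 A two-phase relaxation for sparse estimation

### 4.1 The inexact algorithm

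Put $\varepsilon=\nu^2/800$, and let $K$ be the least integer with
$$(1+\nu^2/20)^{K-3}\ge10^5\nu^{-5}.\tag{4}$$
Thus $K=O(\nu^{-2}\log(1/\nu))$ depends only on $\gamma$.

> **Algorithm 1.**
>
> **Input:** $\lambda,\gamma,\delta$ and integers $1\le s_0\le s\le n$. Set $J_0=\emptyset$.
>
> **For** $k=1,\dots,2K$:
>
> 1. Compute a $\delta$-solution $x^k$ of $(P_{J_{k-1}})$. For $k=1$ this is the starting point.
> 2. *First phase, $k\le K$.* Put $\theta_k=(1+\nu/40)^{-k}\|x^1\|_\infty$ and
> $$p_k=\max\Big\{\big|\{i\notin J_{k-1}:|x^k_i|\ge\theta_k\}\big|,\ \big\lceil\nu(s_0-|J_{k-1}|)/6\big\rceil\Big\}.$$
> Form $J_k$ by adding to $J_{k-1}$ the indices of the $\min\{p_k,s-|J_{k-1}|\}$ largest entries of $x^k$ outside $J_{k-1}$. Stop if $|J_k|=s$.
> 3. *Second phase, $k>K$.* Form $J_k$ by adding to $J_K$ the indices of the $s-|J_K|$ largest entries of $x^k$ outside $J_K$.
>
> **Output:** the last set $J_k$.

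**Remark 5.** **(a)** The first phase has nested free sets, as in BYP, and a geometrically decreasing threshold, as in Wang and Yin (2010). The second phase is alternating minimization for a trimmed $\ell_1$ penalty; for this penalty see Bertsimas et al. (2017), Gotoh et al. (2018), Yun et al. (2018) and Amir et al. (2021). What is new is their combination and its analysis.

**(b)** The first phase frees only true indices. If it does not lead to a separating iterate, (3) shows that no coordinate outside $\bar S$ carries more than an $\varepsilon$-fraction of $\|y\|_\pi$, for any $y$. The second phase can then tolerate false indices, and it reduces the error geometrically. By (2) the error starts at $O_\gamma(M)$. By (3), once it falls to a small multiple of $M$, a separating iterate appears. Only a constant-factor reduction is needed, which is why $r$ disappears from the count.

### 4.2 Theoretical certificates of Algorithm 1

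**Theorem 6.** Under Assumption 1, Algorithm 1 with $s_0=s=r$ outputs $\bar S$ after at most
$$\min\{\,2K,\ \ 12\nu^{-1}\ln r,\ \ r\,\}$$
subproblems, the Lasso included. One least-squares fit on the output then gives $x^{\rm o}$, which has the signs of $\bar x$. Moreover, every iterate with $k\le K+1$ satisfies
$$\|x^k-x^{\rm o}\|_1\le\frac{80M}{1-\gamma}.$$

For unknown $r$ we add a search. Call $T\subset[n]$ *stationary* if a least-squares fit $z$ supported in $T$ has $\|A^\top(b-Az)\|_\infty\le m\lambda$. Given an integer $r_0\in[r]$, start from $s_0=r_0$ and proceed as follows.

1. Run Algorithm 1 with $s=\min\{n,\lfloor(1+\varepsilon/2)s_0\rfloor\}$.
2. Take as candidates the output and, for each iterate and each $l\le s$, the index set of its $l$ largest entries.
3. If no candidate is stationary, set $s_0=s+1$ and return to step 1. Otherwise let $\hat r$ be the least size of a stationary candidate, and return the output of Algorithm 1 with $s_0=s=\hat r$.

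The candidates from one iterate are nested, so one Gram–Schmidt pass tests all of them in $O(mns)$ arithmetic operations.

**Theorem 7.** Under Assumption 1, the search returns $\bar S$ after at most
$$2K\big(2+3\varepsilon^{-1}\ln(r/r_0)\big)$$
subproblems. In particular, $r_0=1$ gives $O_\gamma(\log r)$ subproblems with no information on $r$.

The last result shows that a new selection rule was needed, and that the bound must depend on $\gamma$.

**Proposition 8.** There are noiseless instances satisfying the hypotheses of BYP, with $\varsigma_0=0$, of the following two kinds.

**(i)** Let $\varrho\in(0,1]$, let $q\ge100/\varrho$ be an integer, and take $r=11q+1$ and $\gamma=0.9$. The $r$ largest entries of every Lasso solution miss $q+1$ indices of $\bar S$, and iSCRA-TL1 needs at least $q$ steps to free $\bar S$.

**(ii)** Let $r\ge2$, $\varrho=1$ and $1-\gamma=(40r^2)^{-2r}$. Let $x^k$ solve $(P_{J_{k-1}})$ exactly, where $|J_{k-1}|\le r$ and each index in $J_{k-1}$ is among the $r$ largest entries of an earlier iterate. Then some index of $\bar S$ is among the $r$ largest entries of none of $x^1,\dots,x^{r-1}$.

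## 5 Conclusions

Under the rSRNSP, the number of convex relaxations needed for the oracle estimator is controlled by the null space constant and not by the sparsity. Unlike iSCRA-TL1, our selection rule uses $\gamma$, and the bounded count also uses the order of magnitude of $r$. We do not know whether the logarithm in Theorem 7 can be removed. The constant $K$ is large, so for moderate $r$ the other two bounds in Theorem 6 are smaller. The optimal dependence on $\gamma$ is open: our upper bound is $O(\nu^{-2}\log(1/\nu))$, while Proposition 8(ii) gives a lower bound of order $\log(1/\nu)/\log\log(1/\nu)$.

## Appendix A. Some lemmas

Put $g=A^\top(b-Ax^{\rm o})/(m\lambda)$, so that $g_{\bar S}=0$ and $\|g\|_\infty\le\nu<1/2$. Define
$$Q(d)=\frac{\|Ad\|^2}{2m\lambda},\qquad L(d)=Q(d)-\langle g,d\rangle,\qquad\Lambda=Q(\bar x-x^{\rm o})+\|\bar x\|_1.$$
Then $2m\lambda L(d)=\|A(x^{\rm o}+d)-b\|^2-\|Ax^{\rm o}-b\|^2$. Hence $x^{\rm o}+d\in\mathcal F$ exactly when $L(d)\le\Lambda$.

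We use three elementary facts, which also underlie the proof in BYP. For a $\delta$-solution $x=x^{\rm o}+d$ of $(P_J)$,
$$L(d)+\|x_{J^c}\|_1\le\|x^{\rm o}_{J^c}\|_1+\delta.\tag{5}$$
Since $|x^{\rm o}_i|\le M$ and $\pi(d)^2=4\Delta Q(d)$, for every $d$ and $c\ge0$ we have
$$|x^{\rm o}_i|-|x^{\rm o}_i+d_i|\le\phi(d_i),\qquad Q(d)\ge c\,\pi(d)-c^2\Delta.\tag{6}$$

When a point $x$ is under discussion, we write
$$d=x-x^{\rm o},\qquad t=\|d_{\bar S^c}\|_\infty,\qquad N=\|d_{\bar S^c}\|_1,\qquad E=N+\pi(d).$$

**Lemma 9.** The set $\mathcal F$ contains $x^1$, every exact solution of any $(P_J)$, and every $\delta$-solution of $(P_J)$ with $J\cap\bar S\ne\emptyset$. Moreover, $\|x^{\rm o}\|_\infty\le2\Lambda$.

*Proof.* Comparing a $\delta$-solution with $\bar x$ gives
$$\|Ax-b\|^2\le\|e\|^2+2m\lambda\big(\|\bar x\|_1-\|\bar x_J\|_1-\|x_{J^c}\|_1+\delta\big),$$
and $\delta$ can be dropped for exact solutions. The first claim follows because $\delta\le\alpha_{r-1}\le\min\{|\bar x|^\downarrow_r,\|x^1\|_1\}$.

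Suppose $|x^{\rm o}_i|>2\Lambda$, and put $\rho=\bar x_i/x^{\rm o}_i$. Then $2|\rho|<\|\bar x\|_1/\Lambda\le1$, so
$$(1-\rho)^2\ge1-2|\rho|>Q(\bar x-x^{\rm o})/\Lambda.$$
Therefore $x^{\rm o}+(\bar x-x^{\rm o})/(1-\rho)\in\mathcal F$. This vector is supported in $\bar S\setminus\{i\}$, contradicting Assumption 1(b). ∎

**Lemma 10.** Let $x\in\mathcal F$.

- **(i)** If at least $\ell\in[r-1]$ indices $i\in\bar S$ have $|x_i|\le t$, then $t\ge\alpha_{r-\ell}$. In particular, $t\ge\alpha_{r-1}$ if $x$ is not separating.
- **(ii)** $\|d_{\bar S}\|_\infty\le\max\{3E,3M/2\}$ and $\|d\|_\pi\le2E+2\|d_{\bar S}\|_\infty$.
- **(iii)** If $x$ is not separating, then $\|d_{\bar S}\|_\infty\le3E$ and $\|d\|_\pi\le8E$. In addition, $D<3\nu t/5$ under (d1), and $D\le\nu^2\|d\|_1/400$ under (d2).

*Proof.* (i) At most $r-\ell$ entries of $x$ exceed $t$ in modulus. So $t\ge|x|^\downarrow_{r-\ell+1}\ge\alpha_{r-\ell}$.

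(ii) Suppose $|d_i|>\max\{3E,3M/2\}$ for some $i\in\bar S$, and put $c=-x^{\rm o}_i/d_i\neq0$. Then $|c|<2/3$, and $|c|E\le|x_i^{\rm o}|/3\le2\Lambda/3$ by Lemma 9. Since $|\langle g,d\rangle|\le E/2$,
$$L(cd)=c^2L(d)+(c^2-c)\langle g,d\rangle\le\tfrac49\Lambda+\tfrac56|c|E\le\Lambda.$$
Thus $x^{\rm o}+cd$ lies in $\mathcal F$, and its $i$th entry is zero. By (i), $|c|t\ge\alpha_{r-1}$. Now (1) with $I=\{i\}$ and $S=\bar S$ gives $|cd_i|=\phi(cd_i)\le|c|E$, a contradiction. The second inequality follows from (2) with $I=S=\bar S$.

(iii) By (i) and (1), $\phi(d_i)\le E$ for all $i\in\bar S$. If $|d_i|\le3M/2$, then $|d_i|\le3\phi(d_i)\le3E$. Together with (ii), this proves the first two bounds. Under (d1), the bound on $D$ follows from $t\ge\alpha_{r-1}$. Under (d2), choose $i\in\bar S$ with $|x_i|\le t$ and use $|x^{\rm o}_i|\le t+|d_i|\le\|d\|_1$. ∎

The next lemma describes a step in which only true indices are free.

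**Lemma 11.** Let $J\subset\bar S$, and let $x$ be a $\delta$-solution of $(P_J)$, with $x=x^1$ if $J=\emptyset$. Then

- **(i)** $\|d\|_\pi\le40M/\nu$ and $\|x\|_\infty\le16M/\nu$.

If $x$ is not separating, then $J\ne\bar S$ and:

- **(ii)** the $\lceil\nu(r-|J|)/6\rceil$ largest entries of $x$ outside $J$ have their indices in $\bar S$;
- **(iii)** $(1+\nu/40)\,t<\alpha_{|J|}$;
- **(iv)** $\|y_{\bar S^c}\|_\infty\le\dfrac{15\alpha_{|J|}}{\nu M}\|y\|_\pi$ for every $y\in\mathbb R^n$.

*Proof.* By Lemma 9, $x\in\mathcal F$. Put $U=\bar S\setminus J$ and $\Phi=\Phi_{U,\bar S}$. From (5) and (6), $\sum_{i\in U}\phi(d_i)\ge Q(d)+(1-\nu)N-\delta$. Since $1-\nu=\gamma+\nu$, the second part of (6) gives
$$\Phi(d)\ge\nu N+a\,\pi(d)-(1+a)^2D\qquad(a\ge0).\tag{7}$$

(i) Apply (2) to $I=\{i\in U:|d_i|\le2M\}$. As $\phi(d_i)<0$ on $U\setminus I$, this gives $\Phi(d)\le4M$. Either form of (d) implies $D\le0.3M$. So (7) with $a=\nu$ yields $\nu E\le4M+9D/4\le5M$. Both bounds now follow from Lemma 10(ii).

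From now on $x$ is not separating, so $E\geq t>0$. We claim that
$$\Phi(d)>\nu E/5.\tag{8}$$
Under (d1), take $a=\nu/5$ in (7) and use $(1+a)^2D<1.21\cdot0.6\,\nu N$. Under (d2), take $a=\nu$ and use $9D/4\le0.045\,\nu^2E$. Both estimates of $D$ come from Lemma 10(iii). This proves (8), which in turn forces $U\ne\emptyset$.

(ii) Let $\ell=|U|$, $p=\lfloor\nu\ell/6\rfloor$ and $X=\gamma N+\pi(d)\le E$. Let $I\subset U$ consist of the $\ell-p$ indices with the largest values of $\phi(d_i)$. By averaging and (8),
$$\sum_{i\in I}\phi(d_i)>(1-\nu/6)(1+\nu/5)X\ge X.$$
So (1) forces $t<\alpha_{|J|+p}$, and $\alpha_{|J|+p}\le|x|^\downarrow_{|J|+p+1}$ by Assumption 1(b). At least $p+1$ entries outside $J$ therefore exceed $t$ in modulus, and all such entries are indexed in $\bar S$.

(iii) Otherwise (1) gives $\Phi((1+\nu/40)d)\le0$. Then $\Phi(d)\le\nu\|d\|_\pi/40\le\nu E/5$, contradicting (8).

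(iv) By homogeneity we may assume $\|y_{\bar S^c}\|_\infty=\alpha_{|J|}$. Then (8), (3) and Lemma 10(iii) give
$$\nu E/5<\|d_U\|_1-\gamma N-\pi(d)\le3E\|y\|_\pi/M.$$
Hence $\|y\|_\pi>\nu M/15$. ∎

The last lemma treats the second phase.

**Lemma 12.** Suppose Algorithm 1 enters its second phase with $J_K\subset\bar S$ and $r\le s\le|J_K|+\varepsilon r$. Suppose also that
$$\|y_{\bar S^c}\|_\infty\le\varepsilon\|y\|_\pi\qquad\text{for all }y\in\mathbb R^n.\tag{9}$$
Then one of $x^{K+1},\dots,x^{2K}$ is separating.

*Proof.* Assume that none is. We have $|J_K|\ge r/2$, so these iterates lie in $\mathcal F$ by Lemma 9. For $K<k\le2K$, put
$$d^k=x^k-x^{\rm o},\quad U_k=\bar S\setminus J_k,\quad V_k=J_k\setminus\bar S,\quad W_k=\bar S^c\setminus V_k,\quad u_k=\|x^{\rm o}_{U_k}\|_1.$$
Then $|U_k|\le|V_k|\le\varepsilon r$. No entry of $x^k$ on $U_k$ is larger than any entry on $V_k$, so
$$u_k\le\|d^k_{U_k}\|_1+\|d^k_{V_k}\|_1\le\|d^k\|_\pi.\tag{10}$$
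Let $j_k\in\bar S^c$ index a largest entry of $d^k_{\bar S^c}$. By Lemma 10(i),
$$|d^k_{j_k}|\ge\alpha_{r-|U_k|}\qquad\text{if }U_k\ne\emptyset.\tag{11}$$
In Steps 1 and 2, $(U,V,W)$ is any one of the triples $(U_k,V_k,W_k)$.

*Step 1: exchanging false indices for true ones.* Fix $d\in\mathbb R^n$ and $j\in\bar S^c$, and put $V'=V\setminus\{j\}$. Let $R\subset J_K$ index the $|V'|$ smallest entries of $d_{J_K}$, so that $\|d_R\|_1\le2\varepsilon\|d\|_1$. The set $S=(\bar S\setminus R)\cup V'$ has $S^c\subset W\cup R\cup\{j\}$. By (9),
$$|S|=r,\qquad U\cup V'\subset S,\qquad j\notin S,\qquad\|d_{S^c}\|_1\le\|d_W\|_1+3\varepsilon\|d\|_\pi.\tag{12}$$

*Step 2: a lower bound on the objective.* Let $x^{\rm o}+d\in\mathcal F$ be non-separating, and write $w=\|d_W\|_1$ and $\pi=\pi(d)$. Apply (2) with $I=V'$, and then use (12) and (9). This gives
$$\|d_V\|_1\le\gamma w+\pi+6\varepsilon\|d\|_\pi.$$
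By Lemma 10(iii), $\|d\|_\pi\le16(w+\pi)+48\varepsilon\|d\|_\pi$, so $\|d\|_\pi\le17(w+\pi)$. The same lemma and (9) give $D\le2\varepsilon\|d\|_\pi$ under either form of (d).

Now use $Q(d)\ge2\pi-4\Delta$ and $|\langle g,d\rangle|\le\nu(w+\|d_V\|_1)$ to obtain
$$L(d)+w-\delta\ge(1-\nu-\nu\gamma)w+(2-\nu)\pi-11\varepsilon\|d\|_\pi.$$
Here $1-\nu-\nu\gamma=\gamma+2\nu^2$, $\,2-\nu\ge1+2\nu^2$ and $2\nu^2/17\ge94\varepsilon$. Consequently
$$L(d)+w-\delta\ge\gamma w+\pi+83\varepsilon\|d\|_\pi.\tag{13}$$

*Step 3: geometric decrease.* Let $K+2\le k\le2K$. The set $J_k$ minimizes $\|x^k_{J^c}\|_1$ over the sets $J\supset J_K$ of size $s$. So (5) gives
$$u_{k-1}\ge L(d^k)+\|d^k_{W_k}\|_1+\|x^k_{U_k}\|_1-\delta.$$
Take $S$ from Step 1 for the $k$th triple, with $d=d^k$ and $j=j_k$. By (6), (11), (1) and (12),
$$u_k-\|x^k_{U_k}\|_1\le\sum_{i\in U_k}\phi(d^k_i)\le\gamma\|d^k_{W_k}\|_1+\pi(d^k)+3\varepsilon\|d^k\|_\pi.$$
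This bound is trivial if $U_k=\emptyset$. Combining the two displays with (13) and (10), we get
$$u_{k-1}\ge u_k+80\varepsilon\|d^k\|_\pi\ge(1+80\varepsilon)u_k.$$
Also $u_{K+1}\le40M/\nu$, by (10) and Lemma 11(i). Therefore
$$80\varepsilon\|d^{2K-1}\|_\pi\le u_{2K-2}\le(1+80\varepsilon)^{-(K-3)}\,\frac{40M}{\nu}.\tag{14}$$

*Step 4: the error cannot be this small.* Let $(U,V,W)$ be the triple with index $2K-1$, and put $d=d^{2K}\neq0$ and $y=d^{2K-1}$. By (5) and (13),
$$\|d_U\|_1\ge L(d)+\|d_W\|_1-\delta\ge\gamma\|d_W\|_1+\pi(d)+83\varepsilon\|d\|_\pi.$$
In particular $U\ne\emptyset$. Take $S$ from Step 1 for this $d$ and $j=j_{2K-1}$. By (11), inequality (3) applies with $I=U$ and this $y$. It gives
$$\|d_U\|_1\le\gamma\|d_W\|_1+\pi(d)+\big(3\varepsilon+\|y\|_\pi/M\big)\|d\|_\pi.$$
Hence $\|y\|_\pi\ge80\varepsilon M$. Since $80\varepsilon=\nu^2/10$, inequality (14) now yields $(1+\nu^2/10)^{K-3}\le4000\nu^{-5}$. This contradicts (4). ∎

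## Appendix B. Proofs of the main results

**Proposition 13.** Let $s_0\le r\le s\le(1+\varepsilon/2)s_0$. Then Algorithm 1 outputs $\bar S$ or produces a separating iterate. If $s=r$, it outputs $\bar S$, and all sets of the first phase lie in $\bar S$.

*Proof.* We may assume that either $s=r$ or no iterate is separating. Put $\theta_0=\|x^1\|_\infty$, and note that $J_1\ne\emptyset$.

Suppose $0\le k\le K$, $J_k\subsetneq\bar S$, and the algorithm has not stopped by step $k$. We first observe that
$$\alpha_{|J_k|}\le\theta_k.\tag{15}$$
For $k=0$ this is Assumption 1(b). For $k\ge1$, exactly $p_k$ indices were added, so all entries of $x^k$ outside $J_k$ are below $\theta_k$. Since $x^k\in\mathcal F$, we get $\alpha_{|J_k|}\le|x^k|^\downarrow_{|J_k|+1}\le\theta_k$.

Next we show by induction that $J_k\subset\bar S$ throughout the first phase. Let $J_{k-1}\subset\bar S$.

- If $x^k$ is separating, then $s=r$. At most the $r-|J_{k-1}|$ largest entries outside $J_{k-1}$ are selected, and they are indexed in $\bar S$.
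- If not, Lemma 11(iii) and (15) give $\|x^k_{\bar S^c}\|_\infty<\theta_k$. This covers the first term in $p_k$, and Lemma 11(ii) covers the second.

If the algorithm stops in the first phase, then $J_k\subset\bar S$ and $|J_k|=s\ge r$. So the output is $\bar S$.

Suppose it enters the second phase. We claim that some $x^k$ with $k>K$ is separating, and we may assume that $x^{K+1}$ is not. By (4),
$$(1-\nu/6)^K\le(1+\nu/40)^{-K}\le10^{-5}\nu^5.$$
Lemma 11(i) gives $\theta_0\le16M/\nu$. Hence, by (15),
$$\frac{15\alpha_{|J_K|}}{\nu M}\le0.0024\,\nu^3\le\varepsilon.$$
Lemma 11(iv), applied to $x^{K+1}$, now gives (9). The definition of $p_k$ also gives $s_0-|J_K|\le(1-\nu/6)^Ks_0\le\varepsilon r/2$, so $s-|J_K|\le\varepsilon r$. The claim follows from Lemma 12.

We are therefore in the case $s=r$, and the separating iterate gives $J_k=\bar S$. By Lemma 11, every $\delta$-solution of $(P_{\bar S})$ is separating. So all later sets equal $\bar S$. ∎

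**Proof of Theorem 6.** Proposition 13 identifies the output. Together with Lemma 11(i), it also gives the error bound.

Each step of the first phase adds an index, and $r-|J_k|\le(1-\nu/6)^kr<re^{-k\nu/6}$. A run that stops in this phase therefore takes at most $\min\{K,r,\lceil6\nu^{-1}\ln r\rceil\}$ steps, which is within the stated bound.

Any other run takes $2K$ steps and has $r>e^{K\nu/6}$. Then $2K<12\nu^{-1}\ln r$. Moreover (4) gives $K\ge144\nu^{-2}$, so $r>e^{2\sqrt K}>2K$. ∎

**Proof of Theorem 7.** If $T$ is stationary, its least-squares fit satisfies the optimality conditions of $(P_T)$. By Lemma 9 the fit lies in $\mathcal F$, so $|T|\ge r$. The set $\bar S$ is stationary by Assumption 1(c).

A run with $s<r$ thus has no stationary candidate, and the next run still has $s_0\le r$. Proposition 13 applies to the first run with $s\ge r$, so $\bar S$ is one of its candidates. Hence $\hat r=r$, and the final run returns $\bar S$ by Theorem 6.

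Each unsuccessful run multiplies $s_0$ by more than $1+\varepsilon/2\ge e^{\varepsilon/3}$. So there are at most $2+3\varepsilon^{-1}\ln(r/r_0)$ runs in total. ∎

## Appendix C. Proof of Proposition 8

Here $e=0$ and $M=\|\bar x\|_\infty=1$. We specify $A$, of full row rank, through its null space.

**Lemma 14.** Let $\varrho\in(0,1]$ and $a_0\ge\dots\ge a_{r-1}>0$. Suppose every nonzero null vector has at least $2r$ nonzero entries, and:

- **(N1)** $\sum_{i\in I}\phi(d_i)\le\gamma\|d_{S^c}\|_1$ whenever $Ad=0$, $\emptyset\ne I\subset S$, $|S|=r$ and $\|d_{S^c}\|_\infty\ge a_{r-|I|}$;
- **(N2)** $\varrho|x|^\downarrow_{k+1}\ge3a_k$ whenever $Ax=b$ and $0\le k<r$.

Then, for some $\tau$ and all small $\lambda$, the hypotheses of BYP hold with $\varsigma_0=0$. Moreover, for $|J|\le r$, the solutions of $(P_J)$ stay bounded as $\lambda\downarrow0$, and their cluster points minimize $\|x_{J^c}\|_1$ subject to $Ax=b$.

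*Proof.* Write $d=d^0+d'$ with $d^0\in\ker A$ and $d'\perp\ker A$. Choose $\tau$ so that $\pi(d)\ge\max\{1,r/a_{r-1}\}\|d'\|_1$ for all $d$.

Let $\|d_{S^c}\|_\infty\ge2a_{r-|I|}$. If $\|d'\|_1\le a_{r-1}$, then (N1) applies to $d^0$, and passing from $d^0$ to $d$ costs at most $\|d'\|_1\le\pi(d)$. Otherwise $\pi(d)\ge r\ge\sum_{i\in I}\phi(d_i)$. So (1) holds for every array $\alpha\ge2a$.

The set $\mathcal F$ lies within distance $O(\sqrt\lambda)$ of $\{x:Ax=b\}$. By (N2), $\varrho\beta_k(\lambda)\ge2a_k$ for small $\lambda$. Condition (d1) then holds for small $\lambda$, and (c) is trivial.

Finally, a solution of $(P_J)$ lies in $\mathcal F$, and its value $\|x_{J^c}\|_1$ is at most the constrained minimum. Since $A_J$ is injective, the last assertion follows. ∎

### C.1 Part (i)

Partition $[n]$ into $\{1\},G,Z,B$, with $|G|=10q$, $|Z|=q$ and $|B|=100r$. Put $\omega=1.5/|B|$. Let $\ker A$ be spanned by the vector $y$ that takes the values $1$, $1/(10q)$, $0$, $\omega$ on these four sets. Let $\bar x$ equal $1$ on $\{1\}\cup G$ and $0$ on $B$, and let it take the values $\omega(\varrho/4)^j$, $j\in[q]$, on $Z$. Set
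$$a_k=\varrho/500\quad(k<10q),\qquad a_k=\varrho\,\omega(\varrho/4)^q/3\quad(k\ge10q).$$

*Condition (N1).* For $d=cy$, the right side is at least $0.9\cdot1.485|c|>1.3|c|$.

- If $|I|\le q+1$, the left side is at most $1.2|c|$.
- If $1\notin I$ or $|c|\ge2$, it is at most $(1+r\omega)|c|=1.015|c|$.
- Otherwise $\|d_{S^c}\|_\infty<1/(5q)\le a_{r-|I|}$, and there is nothing to check.

*Condition (N2).* Let $x=\bar x-cy$. If $|c|\le5q$, the entries on $G$ are at least $1/2$. If not, those on $B$ exceed $5q\omega>0.006$ in modulus. This settles $k<10q$. If $|c|\le1/2$, all entries on $\bar S$ are at least $\omega(\varrho/4)^q$. If not, those on $B$ exceed $\omega/2$ in modulus. This settles $k\ge10q$.

*The iterates.* Up to a constant, $\|\bar x-cy\|_1$ equals $|1-c|+|10q-c|+1.5|c|$, whose unique minimizer is $c=1$. So the Lasso solutions tend to $\bar x-y$. The entries of this vector on $\{1\}\cup Z$ are strictly smaller than those on $B$, which proves the first claim.

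Every iterate of iSCRA-TL1 lies in $\mathcal F$, by comparison with $\bar x$. Since $y_Z=0$, for small $\lambda$ its entries on $Z$ are between $2/3$ and $4/3$ times those of $\bar x$. Of any two such entries, the smaller is at most $\varrho/2$ times the larger. So each step frees at most one index of $Z$. ∎

### C.2 Part (ii)

Let $\bar x$ be the indicator vector of $\bar S=[r]$. Put $\omega=1/(40r^2)$ and $a_k=\omega^{2k+1}$, so that $1-\gamma=\omega^{2r}$. For $l\in[r-1]$, put $c_l=r-l+\frac12-\omega^{2r}/l$. Split $\bar S^c$ into blocks $B_l$ of size $\lceil c_l\omega^{-2l}\rceil$.

Define $y^l$ to equal $1/2$ at index $l$, $1$ at the indices $l+1,\dots,r$, $c_l/|B_l|$ on $B_l$, and $0$ elsewhere. Its value on $B_l$ lies in $[\omega^{2l}/2,\omega^{2l}]$. Let $\ker A$ be the span of the $y^l$, and write a null vector as $d=\sum_lz_ly^l$.

*Condition (N1).* Let $|I|=r-k$, and put
$$\sigma=\sum_{l\le k}|z_l|,\qquad T=\sum_l\big(r-l+\tfrac12\big)|z_l|,\qquad h=\|d_{\bar S\setminus S}\|_1,\qquad t=\|d_{\bar S^c}\|_\infty.$$
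Then $t\le\omega^2\sigma+\omega^{2k+2}\|z\|_1$. For $l\le k$ we have $\|y^l_{I\cap\bar S}\|_1\le r-l$. Therefore
$$\|d_I\|_1\le T-\sigma/2+rt,\qquad\gamma\|d_{S^c}\|_1\ge T-(r+1)\omega^{2r}\|z\|_1-rt+\gamma h.$$
The hypothesis of (N1) gives $\omega^{2k+1}\le\sigma+h+\omega^{2k+2}\|z\|_1$. It follows that
$$\|d_I\|_1-\gamma\|d_{S^c}\|_1\le-\frac{\sigma+h}{4}+4r\omega^{2k+2}\|z\|_1\le\omega^{2k+1}\Big(5r\omega\|z\|_1-\frac14\Big).$$
This is nonpositive if $\|z\|_1\le2r$. If $\|z\|_1>2r$, then $\gamma\|d_{S^c}\|_1\ge\|z\|_1>r\ge\sum_{i\in I}\phi(d_i)$.

*Condition (N2).* Let $x=\bar x-d$ and $v_i=1-\sum_{l\le i}z_l$. Then $x_i=(v_{i-1}+v_i)/2$ for $i<r$, and $x_r=v_{r-1}$. If $|z_l|\ge6\omega$ for some $l\le k$, all entries on $B_l$ have modulus at least $3a_k$. Otherwise $v_0,\dots,v_k\ge1/2$, so $x_1,\dots,x_k\ge1/2$. Since $|v_k|\le2\sum_{i=k+1}^r|x_i|$, one further entry has modulus at least $1/(4r)\ge3a_k$.

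*The iterates.* Put $H_0=\emptyset$ and $H_j=[j]\cup B_1\cup\dots\cup B_j$. Let $j\in[r-1]$ and $J\subset H_{j-1}$ with $|J|\le r$. Define
$$c_l'=\|y^l_{B_l\setminus J}\|_1,\qquad\chi_l=\|y^l_{\bar S\setminus J}\|_1-c_l',\qquad\chi=\max_l\chi_l.$$
We have $\chi_l\le\omega^{2r}+r\omega^2$ for all $l$, and $\chi_l=\omega^{2r}/l$ for $l\ge j$. So $0<\chi<1$, and $\chi_l<\chi$ for $l>j$.

For $x=\bar x-d$, use $|x_i|\ge x_i$ for $i<r$, and $|x_r|\ge(1-\chi)x_r+\chi|x_r|$. This gives
$$\|x_{J^c}\|_1\ge|\bar S\setminus J|-\chi+\chi|x_r|+\sum_l\big(c_l'|z_l|-(c_l'+\chi_l-\chi)z_l\big).$$
Since $c_l'+\chi_l\ge1>\chi$, each summand is nonnegative. It is positive when $l>j$ and $z_l\ne0$. The value $|\bar S\setminus J|-\chi$ is attained at $d=y^l$ for any $l$ with $\chi_l=\chi$.

Thus every minimizer of $\|x_{J^c}\|_1$ subject to $Ax=b$ has $x_r=0$, and $z_l=0$ for $l>j$. It is supported in $H_j$, and it is nonzero on a whole block, which has more than $r$ elements. By Lemma 14, for small $\lambda$ the $r$ largest entries of every solution of $(P_J)$ are indexed in $H_j$. There are finitely many pairs $(j,J)$, so one $\lambda$ serves for all of them.

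By induction, the $r$ largest entries of $x^j$ are indexed in $H_j$ for every $j\le r-1$. The index $r\in\bar S$ belongs to none of these sets. ∎
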